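# The Critical Exponent 1/2 for Power-Scale Variation Minimization under Restricted Isometry on Gradient-Sparse Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Ge, Huo and Yang recover the gradient of an $N\times N$ image by minimizing the anisotropic power-scale variation PSV$_{a,p}$. They assume a restricted isometry property (RIP) on all sparse arrays, although their operator acts only on gradients. In this article, we assume the RIP only on images with a $k$-sparse gradient, in the gradient norm or in the image norm, and ask when all images with an $s$-sparse gradient, $4\le s\le N^2$, are recovered. The main results are: (i) we determine the required order $k$ up to factors depending only on $p$ and the RIP constant, and for fixed $s$ it stays bounded as $N\to\infty$ if and only if $p\le\frac12$; (ii) for $p>\frac12$ and $k=o(N)$ proportional to this order, we find the exact limiting RIP threshold (assuming $s\to\infty$ for the image norm); (iii) for fixed $k\ge s$ and large $N$, we construct a Gaussian ensemble with $O(\log N)$ rows and any prescribed small RIP constant, under which each fixed $(a,p)$ with $p>\frac12$ fails on every nonconstant normalized image with an $s$-sparse gradient; (iv) for $p>\frac12$, fixed $k\ge6s$ and a fixed gradient-norm RIP constant in $(0,\frac12]$, the worst-case noiseless gradient error stays bounded exactly when $a=O(N^{1-2p})$.

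*2020 Mathematics Subject Classification.* Primary 94A08; Secondary 90C26, 94A12.

*Key words and phrases.* image reconstruction, power-scale variation, restricted isometry property, isoperimetric inequality, sharp threshold.

## 1 Introduction

Total variation (TV) minimization [12] reconstructs an image by favoring sparse gradients. Its nonconvex variants often do better in experiments; see, for example, [4]. We study a setting in which the gap between the two is a power of the resolution, and in which the amount of nonconvexity needed to remove the dependence on the resolution can be found exactly.

### 1.1 Image Reconstruction under the RIP

An *edge* is a pair of horizontally or vertically adjacent pixels. For $Z\in\mathbb R^{N\times N}$, let $\nabla Z$ be the vector of differences of $Z$ along the edges. A *jump* is an edge with a nonzero difference, and $\Sigma_k$ is the set of images with at most $k$ jumps. For $p\in(0,1]$ and $a\in(0,\infty)$, the anisotropic *power-scale variation* PSV$_{a,p}$ of [10] is
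$$
P(Z):=\sum_e\rho\big((\nabla Z)_e\big),\qquad \rho(t):=\frac{(a+1)|t|^p}{a+|t|^p}.
$$
We also allow $a=\infty$, with $\rho(t):=|t|^p$. This gives TV$_p$, and TV when $p=1$. Given a linear operator $\mathcal M$ and $y=\mathcal M(X)+\xi$ with $\|\xi\|_2\le\epsilon$, one solves
$$
\min_Z P(Z)\quad\text{subject to}\quad\|\mathcal M(Z)-y\|_2\le\epsilon. \tag{1.1}
$$

RIP guarantees were obtained for TV by Needell and Ward [11], and for $p=1$, $a<\infty$ by Huo et al. [9]. Li et al. [10, Theorem 2.6] treat all $(a,p)$. After rescaling $X$ so that $P(X)\le\frac12$, they recover $\nabla X$ stably when $\mathcal M=\mathcal A\nabla$ and the usual restricted isometry constant $\delta_{2s}(\mathcal A)$ is below an explicit bound. As $a\to\infty$, this bound tends to the constant of Zhang and Li [15] for sparse vectors, and [10, Theorem 2.8] shows that the limit cannot be raised.

### 1.2 Motivations

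The limiting constant is thus optimal, but the hypothesis could be weakened in another way. It constrains $\mathcal A$ on all sparse vectors, whereas $\mathcal M$ applies $\mathcal A$ only to gradients, which form a subspace of about half the dimension. The following conditions involve $\mathcal M$ alone.

**Definition 1.1.** Let $\star\in\{\mathrm G,\mathrm I\}$, $L_{\mathrm G}:=\nabla$, $L_{\mathrm I}:=\mathrm{Id}$, $\langle Z,Z'\rangle_\star:=\langle L_\star Z,L_\star Z'\rangle$, and $\|Z\|_\star:=\|L_\star Z\|_2$. We write $\delta_k^\star(\mathcal M)$ for the infimum of all $\delta\ge0$ such that
$$
(1-\delta)\|Z\|_\star^2\le\|\mathcal M(Z)\|_2^2\le(1+\delta)\|Z\|_\star^2,\qquad\forall\,Z\in\Sigma_k .
$$
An image $X$ is *recovered* if $P(Z)>P(X)$ whenever $\mathcal M(Z)=\mathcal M(X)$ and $\|Z-X\|_\star\ne0$.

Clearly $\delta_k^{\mathrm G}(\mathcal A\nabla)\le\delta_k(\mathcal A)$. The case $\star=\mathrm I$ is the $\Omega$-RIP of Giryes et al. [7], who use it for greedy methods with near-optimal projections. Xu and Fan [14] analyze an $\ell_0$ method under a version that covers all sparsity levels. Traonmilin and Gribonval [13] give an abstract sufficient RIP constant for any cone and any regularizer. To our knowledge, the order and the constant that PSV$_{a,p}$ needs under Definition 1.1 have not been determined in the literature.

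The proof in [10] does not extend to this setting. It rests on the sparse convex combination technique of [3, 15], and the resulting sparse pieces of a gradient are no longer gradients. The following computation suggests what replaces it. A square of side $\ell$ and height $\ell^{-1/p}$ has a bounded penalty, while its mass is $\ell^{2-1/p}$. This mass is bounded exactly when $p\le\frac12$, and a large mass is costly to assemble from images with few jumps.

### 1.3 Contributions

Define the *critical orders* $k_\star$ as follows.

| | $0<p\le\frac12$ | $\frac12<p\le1$ |
|---|---|---|
| $k_{\mathrm G}$ | $s$ | $s\max\{1,N/s\}^{\frac{4p-2}{3p}}$ |
| $k_{\mathrm I}$ | $\min\{s^{\frac{2-p}{2-2p}},\ s^{1-\frac p2}N^p\}$ | $\min\{s^{\frac1p-\frac12}N^{2-\frac1p},\ s^{1-\frac p2}N^p\}$ |

For $4\le s\le N^2$, we prove the following.

(i) For any fixed RIP constant in $(0,1)$, an order proportional to $k_\star$ is both sufficient and necessary to guarantee the recovery of $\Sigma_s$, for every $a$. In particular, the hypothesis of [10, Theorem 2.6] can be replaced by $\delta^{\mathrm G}_{2s}(\mathcal M)\le\delta_0$, with some $\delta_0>0$ independent of $N$, if and only if $p\le\frac12$.

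(ii) For $p>\frac12$ and $k\sim tk_\star=o(N)$, the RIP threshold tends to $(1+64/t^3)^{-1/2}$ in the gradient norm. If also $s\to\infty$, it tends to $(1+32/t^2)^{-1/2}$ in the image norm. These are counterparts of the threshold $\sqrt{(t-1)/t}$, $t\ge\frac43$, of Cai and Zhang [3].

(iii) For fixed $s$ and $k$, the failure above $p=\frac12$ also occurs for operators with $O(\log N)$ independent Gaussian rows. It then affects all nonconstant images in $\Sigma_s$ whose jumps have size at most $1$.

(iv) For $p>\frac12$ and $6s\le k\ll k_{\mathrm G}$, the worst-case noiseless gradient error has order $(as)^{1/p}N^{2-1/p}k^{-3/2}$. This quantifies how small $a$ must be to make up for an exponent above $\frac12$.

### 1.4 Organization and Notation

Section 2 contains the results and their proofs, and Section 3 the conclusions.

Throughout, $N,s,k$ are positive integers with $4\le s\le N^2$. The relation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $p$. For a vector $x$, $x_s$ is its best $s$-term approximation and $x_S$ is its restriction to $S$. We have $\|\nabla Z\|_2\le\lambda\|Z\|_\star$, where $\lambda:=1$ if $\star=\mathrm G$ and $\lambda:=\sqrt8$ if $\star=\mathrm I$.

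For a set $F$ of pixels, $\operatorname{Per}(F)$ is the number of jumps of $\mathbf 1_F$, and $\operatorname{Per}^\circ(F)$ is the number of edges of $\mathbb Z^2$ with exactly one endpoint in $F$. We freely use the coarea formula $\|\nabla Z\|_1=\int\operatorname{Per}(\{Z>\tau\})\,d\tau$.

## 2 Sharp RIP Conditions for PSV$_{a,p}$ Minimization

We collect elementary tools in Subsection 2.1, state the results in Subsection 2.2, and prove them in Subsection 2.3.

### 2.1 Preliminaries

By [10, Lemma 2.1], $\rho$ is subadditive and increasing in $|t|$, $\rho(t)\le(1+\frac1a)|t|^p$, and $\rho(t)\ge|t|^p$ for $|t|\le1$. Since $P(\alpha Z)/\alpha^p\to(1+\frac1a)\|\nabla Z\|_p^p$ as $\alpha\downarrow0$, the conditions
$$
\mathcal M(X)=\mathcal M(Y)\quad\text{and}\quad\|\nabla Y\|_p<\|\nabla X\|_p \tag{2.1}
$$
imply, for each $a$, that $\alpha X$ is not recovered for all small $\alpha>0$.

If the jumps of $Z$ and $Z'$ together occupy at most $k$ edges, then polarization gives
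$$
|\langle\mathcal M(Z),\mathcal M(Z')\rangle-\langle Z,Z'\rangle_\star|\le\delta_k^\star(\mathcal M)\|Z\|_\star\|Z'\|_\star. \tag{2.2}
$$

Let $\nu:=\max\{0,2-\frac1p\}$. Put $\omega(k):=\sqrt k$ if $\star=\mathrm G$ and $\omega(k):=\min\{k,N\}$ if $\star=\mathrm I$. For real $k>0$, define
$$
\Lambda(k):=k^{-\frac1p}\omega(k)\max\{1,N/k\}^\nu,\qquad\Gamma(k):=s^{\frac1p-\frac12}\Lambda(k).
$$
Substitution shows that $\Gamma(k_\star)=1$ and $s\le k_\star\le N^2$. On each of $(0,N]$ and $[N,\infty)$, $\Gamma$ is a multiple of a power of $k$ with exponent at most $-\frac12$. Hence
$$
\Gamma(k)\le\sqrt{k_\star/k}\ \ \text{if }k\ge k_\star,\qquad \Gamma(k)\ge\sqrt{k_\star/k}\ \ \text{if }k\le k_\star. \tag{2.3}
$$

The first lemma removes the parameter $a$, by the monotonicity argument of Gribonval and Nielsen [8].

**Lemma 2.1.** *Let $P(\widehat X)\le P(X)$, $g:=\nabla(\widehat X-X)$, and $\sigma:=\|\nabla X-(\nabla X)_s\|_p$. Let $S$ index the $s$ largest entries of $g$ in magnitude. If*
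$$
X\in\Sigma_s,\quad\text{or}\quad a=\infty,\quad\text{or}\quad P(X)\le\tfrac12, \tag{2.4}
$$
*then $\|g_{S^c}\|_p^p\le\|g_S\|_p^p+4\sigma^p$.*

*Proof.* Let $S_0$ index the $s$ largest entries of $\nabla X$. By subadditivity,
$$
\sum_{e\notin S_0}\rho(g_e)-\sum_{e\in S_0}\rho(g_e)\le2\sum_{e\notin S_0}\rho((\nabla X)_e)\le2\Big(1+\frac1a\Big)\sigma^p.
$$
Replacing $S_0$ by $S$ does not increase the left-hand side. Let $\alpha:=\min_{e\in S}|g_e|$. Since $\rho(t)/|t|^p=(1+\frac1a)/(1+|t|^p/a)$ is nonincreasing in $|t|$, we obtain
$$
\|g_{S^c}\|_p^p-\|g_S\|_p^p\le2(1+\alpha^p/a)\sigma^p.
$$
This settles the first two cases. In the third, $s\rho(\alpha)\le P(\widehat X)+P(X)\le1$, so $\rho(\alpha)\le\frac12$ and $\alpha^p\le a$. $\square$

The second lemma consists of elementary isoperimetric facts; see [1] for the general theory.

**Lemma 2.2.**

(i) *Let $Z$ be a function on a rectangle whose sides are at least $r$, with $\ell<r$ jumps inside the rectangle. Then, for some constant $c$, the support of $Z-c$ meets at most $\ell$ rows and columns in total, and so has at most $\ell^2/4$ pixels.*

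(ii) *Every set $F$ of pixels satisfies $|F|\le\operatorname{Per}^\circ(F)^2/16$. If $|F|\le N^2/2$, then also $|F|\le\frac12\min\{\operatorname{Per}(F),N\}^2$.*

(iii) *If $k<N$ and $Z\in\Sigma_k$, then $\min_c\|Z-c\|_1\le k^2\omega(k)^{-1}\|Z\|_\star$.*

*Proof.* (i) Some row and some column contain no jump, and $Z$ has one value $c$ on both. Any row or column that meets the support of $Z-c$ crosses one of these two, and therefore contains a jump.

(ii) Each row or column meeting $F$ contributes at least $2$ to $\operatorname{Per}^\circ(F)$, which gives the first bound. The second is trivial if $\operatorname{Per}(F)\ge N$. Otherwise, by (i), the smaller of $F$ and its complement has at most $\operatorname{Per}(F)^2/4$ pixels.

(iii) Take $c$ from (i) and let $A$ be the support of $Z-c$, so that $|A|\le k^2/4\le N^2/4$. The sets $\{|Z-c|>\tau\}$, $\tau>0$, lie in $A$ and have perimeter at most $k$. By (ii), $\|Z-c\|_1\le k\|\nabla Z\|_1\le k^{3/2}\|\nabla Z\|_2$. Moreover, $|c|\sqrt{|A|}\le\|Z\mathbf 1_{A^c}\|_2$, so $\|Z-c\|_1\le\sqrt{|A|}\cdot2\|Z\|_2\le k\|Z\|_2$. $\square$

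### 2.2 Optimal RIP Orders and Thresholds

We begin with the upper bound. It applies in particular to every minimizer of (1.1).

**Theorem 2.3.** *For each $p\in(0,1]$, there is $C_0\ge2$ with the following property. Let $a\in(0,\infty]$, $\delta\in(0,1)$, $k\ge C_0k_\star/(1-\delta)$, and $\delta_k^\star(\mathcal M)\le\delta$. Let $X$ satisfy (2.4) and $\|\mathcal M(X)-y\|_2\le\epsilon$. Then every feasible point $\widehat X$ of (1.1) with $P(\widehat X)\le P(X)$ satisfies*
$$
\|\widehat X-X\|_\star\le\frac{4\epsilon}{\sqrt{1-\delta}}+\frac{\|\nabla X-(\nabla X)_s\|_p}{s^{1/p-1/2}}. \tag{2.5}
$$
*In particular, every $X\in\Sigma_s$ is recovered.*

The last alternative in (2.4) is the normalization of [10]. Since (2.5) is homogeneous, it persists when that normalization is undone. At the order $2s$ used in [10], we obtain the following.

**Corollary 2.4.** *For each $p\in(0,\frac12]$, there is $\delta_0>0$, depending only on $p$, such that $\delta_{2s}^{\mathrm G}(\mathcal M)\le\delta_0$ implies the conclusions of Theorem 2.3 with $\star=\mathrm G$ and $\delta=\frac12$.*

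The order in Theorem 2.3 is optimal in every regime.

**Theorem 2.5.** *For each $p\in(0,1]$, there is $c_0\in(0,1)$ with the following property. If $\delta\in(0,1)$ and $k\le c_0\delta^2k_\star$, then there exist $\mathcal M$ with $\delta_k^\star(\mathcal M)\le\delta$, a binary image $X\in\Sigma_s$, and an image $Y$ satisfying (2.1). Thus, for every $a\in(0,\infty]$, some image in $\Sigma_s$ is not recovered.*

For $p>\frac12$ and fixed $s$, we have $k_\star\to\infty$ as $N\to\infty$. Hence Corollary 2.4 fails for every $p>\frac12$.

In that range, we can also find the exact threshold. Let $\Delta_\star(s,k,N)$ be the infimum of $\delta_k^\star(\mathcal M)$ over all $\mathcal M$ for which some $X\in\Sigma_s$ is not recovered.

**Theorem 2.6.** *Fix $p\in(\frac12,1]$, $a\in(0,\infty]$, and $t\in(0,\infty)$. Let $s$ and $k$ depend on $N$ so that $k/k_\star\to t$ and $k/N\to0$ as $N\to\infty$. If $\star=\mathrm I$, assume also that $s\to\infty$. Then*
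$$
\Delta_\star(s,k,N)\to\frac1{\sqrt{1+\gamma^2}},\qquad\gamma:=\begin{cases}8\,t^{-3/2}&\text{if }\star=\mathrm G,\\ 4\sqrt2\,t^{-1}&\text{if }\star=\mathrm I.\end{cases}
$$

The condition $k/N\to0$ means $s=o(N)$ if $\star=\mathrm G$. If $\star=\mathrm I$, it means $s^{1-p/2}=o(N^{1-p})$, which excludes $p=1$. For TV in the gradient norm, the theorem concerns the orders $k\sim ts^{1/3}N^{2/3}$.

The next theorem shows that failure needs neither many rows nor a special image.

**Theorem 2.7.** *Fix $\star$, $k\ge s\ge4$, and $\delta\in(0,1)$. For all large $N$, there is a random operator $\mathcal M_N$ with $O(\delta^{-2}k\log N)$ independent, identically distributed, centered Gaussian rows, whose law depends on neither $a$ nor $p$, such that the following holds. For each fixed $p\in(\frac12,1]$ and $a\in(0,\infty]$, with probability tending to $1$,*

(i) *$\delta_k^\star(\mathcal M_N)\le\delta$, and*

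(ii) *no nonconstant $X\in\Sigma_s$ with $\|\nabla X\|_\infty\le1$ is recovered.*

Finally, we determine what the scaling factor can achieve when images are not normalized.

**Theorem 2.8.** *For each $p\in(\frac12,1]$, there is $c_1\in(0,1)$ with the following property. Let $a\in(0,\infty)$, $\delta\in(0,\frac12]$, $6s\le k\le c_1\delta^2k_{\mathrm G}$, and $R:=(as)^{1/p}N^{2-1/p}k^{-3/2}$.*

(i) *If $\delta_k^{\mathrm G}(\mathcal M)\le\delta$, $X\in\Sigma_s$, $\mathcal M(\widehat X)=\mathcal M(X)$, and $P(\widehat X)\le P(X)$, then $\|\nabla\widehat X-\nabla X\|_2\lesssim R$.*

(ii) *There exist $\mathcal M$ with $\delta_k^{\mathrm G}(\mathcal M)\le\delta$, $X\in\Sigma_s$, and $Y$ with $\mathcal M(Y)=\mathcal M(X)$ and $P(Y)<P(X)$, such that $\|\nabla\widehat X-\nabla X\|_2\gtrsim\delta R$ whenever $P(\widehat X)\le P(Y)$. This includes every minimizer of the noiseless problem.*

**Remark 2.9.** (i) Given $p_0\le\frac12$, we may fix $k$ in Theorem 2.7 so large that Theorem 2.3 applies with $p=p_0$ for all $N$. The same operator then recovers all of $\Sigma_s$ with the exponent $p_0$, and no nonconstant normalized image of $\Sigma_s$ with a fixed exponent $p>\frac12$.

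(ii) The examples of Theorem 2.5 defeat every separable penalty with $\rho(t)\sim c|t|^p$ as $t\to0$, where $c>0$. For $p=1$, this includes the logarithmic and the capped $\ell_1$ penalties.

(iii) Our lower bounds concern what the RIP can guarantee. They do not bound the number of measurements: if the matrix has independent standard Gaussian *entries*, TV succeeds with $O(s\log^3N)$ rows [2].

### 2.3 Proofs of Theorems 2.3 and 2.5–2.8

For $k\ge4$, every one-pixel image belongs to $\Sigma_k$. We may therefore define, as in [13], the atomic seminorm
$$
\|W\|_{(k)}:=\inf\Big\{\sum_j\|Z_j\|_\star:\ W=\sum_jZ_j,\ Z_j\in\Sigma_k\Big\}\ge\|W\|_\star,
$$
where the sums are finite.

If $k<4N$, split $\{1,\dots,N\}$ into $\lceil N/\lfloor k/4\rfloor\rceil$ intervals whose lengths differ by at most one, and let $r$ be the least length. The products of these intervals are called *tiles*. Their sides lie in $[r,k/4]$, and $r\ge k/32$. Moreover, $r\sim k/4$ when $k\to\infty$ and $k/N\to0$. Put $\kappa(k):=2r^{-3/2}$ if $\star=\mathrm G$ and $\kappa(k):=r^{-1}$ if $\star=\mathrm I$.

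If $k\ge4N$, the whole grid is the only tile and $\kappa(k):=0$. In both cases, $\kappa(k)\lesssim\omega(k)/k^2$.

The following key proposition replaces the sparse convex combination lemma. Its first term has no analogue for sparse vectors.

**Proposition 2.10.** *There is an absolute constant $C$ such that, for any $k\ge4$ and any image $W$,*
$$
\|W\|_{(k)}\le\kappa(k)\|W\|_1+C\omega(k)\Big(\|W\|_\infty+\frac{\|\nabla W\|_1}k\Big).
$$

*Proof.* We have $W=\int_0^{\|W\|_\infty}(\mathbf 1_{\{W>\tau\}}-\mathbf 1_{\{W<-\tau\}})\,d\tau$. By the coarea formula, it suffices to show that, for every set $F$ of pixels,
$$
\|\mathbf 1_F\|_{(k)}\le\kappa(k)|F|+C\omega(k)\big(1+\operatorname{Per}(F)/k\big). \tag{2.6}
$$

*Step 1: whole tiles.* Suppose $k<4N$, and let $\ell_Q$ be the number of jumps of $\mathbf 1_F$ inside the tile $Q$.

If $\ell_Q\ge r$, put $F_Q:=F\cap Q$. Then $\operatorname{Per}^\circ(F_Q)\le\ell_Q+k\le33\ell_Q$.

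If $\ell_Q<r$, Lemma 2.2(i) gives a set $F_Q\subset Q$, meeting at most $\ell_Q$ rows and columns, such that $\mathbf 1_{F\cap Q}$ equals $\mathbf 1_{F_Q}$ or $\mathbf 1_Q-\mathbf 1_{F_Q}$. Then $\operatorname{Per}^\circ(F_Q)\le3\ell_Q$ and $|F_Q|\le k\ell_Q$. When the term $\mathbf 1_Q$ occurs, it lies in $\Sigma_k$ and
$$
\|\mathbf 1_Q\|_\star\le\kappa(k)|Q|\le\kappa(k)|F\cap Q|+\kappa(k)k\ell_Q.
$$
These terms cost at most $\kappa(k)|F|+C\omega(k)\operatorname{Per}(F)/k$ in total.

If $k\ge4N$, put $F_Q:=F$ for the only tile, so that $\operatorname{Per}^\circ(F_Q)\le\operatorname{Per}(F)+k$. In either case, it remains to decompose a signed sum $\sum_Q\pm\mathbf 1_{F_Q}$ with $\sum_Q\operatorname{Per}^\circ(F_Q)\le33\operatorname{Per}(F)+k$.

*Step 2: cutting.* If $\operatorname{Per}^\circ(F_Q)\le k$, keep $F_Q$ as one piece. Otherwise, weight each column of $Q$ by the number of boundary edges of $F_Q$ in $\mathbb Z^2$ whose endpoint in $F_Q$ lies in that column. Scan the columns from left to right. Add a column to the current block if the block then has weight at most $k/2$, and start a new block with it otherwise.

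Two consecutive blocks together weigh more than $k/2$, so there are at most $5\operatorname{Per}^\circ(F_Q)/k$ blocks. The part of $F_Q$ in a block of weight at most $k/2$ has $\operatorname{Per}^\circ\le k/2+2\cdot k/4$. Any other block is a single column, with at most $k/4$ pixels. Thus every piece has $\operatorname{Per}^\circ\le k$, and the total perimeter grows by a factor of at most $5$.

*Step 3: grouping.* Start with each piece as a group, and repeatedly merge two groups that both have total $\operatorname{Per}^\circ$ at most $k/2$. This leaves at most $C(1+\operatorname{Per}(F)/k)$ groups, each with total $\operatorname{Per}^\circ$ at most $k$.

The signed sum $Z$ of a group has values in $\{0,\pm1\}$ and $\|\nabla Z\|_1\le k$. Hence $Z\in\Sigma_k$ and $\|\nabla Z\|_2^2\le2k$. By Lemma 2.2(ii), $\|Z\|_2\le\min\{k/4,N\}$. Thus $\|Z\|_\star\le\sqrt2\,\omega(k)$, and (2.6) follows. $\square$

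Keeping only the largest entries of a gradient does not produce a gradient. We instead round the image itself to a randomly shifted scale, a standard device in graph partitioning. The exponent $\frac12$ enters here.

**Proposition 2.11.** *Let $D$ be an image, $m>0$, $S$ a set of at most $m$ edges, $T\ge\|(\nabla D)_{S^c}\|_p$, and $h:=Tm^{-1/p}$. Then $D=U+W$, where $U\in\Sigma_{2m}$,*
$$
\|W\|_\infty\le h,\qquad\|\nabla W\|_\infty\le h,\qquad\|\nabla W\|_1\le3mh,
$$
*and*
$$
\sqrt{2\|W\|_1}\le\begin{cases}3m\sqrt h&\text{if }p\le\frac12,\\ 2m\sqrt h+\sqrt{N^\nu T}&\text{if }p>\frac12.\end{cases} \tag{2.7}
$$

*Proof.* If $T=0$, take $U:=D$. Otherwise, let $g:=\nabla D$ and $U_\theta:=h\lfloor(D+\theta)/h\rfloor$, with $\theta$ uniform in $[0,h)$. An edge $e$ is a jump of $U_\theta$ with probability $\min\{1,|g_e|/h\}\le|g_e|^p/h^p$. Hence, for some $\theta$, $U_\theta$ has at most $m$ jumps outside $S$. Let $J$ consist of these jumps and $S$, so that $|J|\le2m$.

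Let $U$ be $U_\theta$ plus a median of $D-U_\theta$, and let $W:=D-U$. The values of $W$ lie in an interval of length $h$ containing $0$, which gives both $\ell_\infty$ bounds. Outside $J$, we have $\nabla W=g$, and so
$$
\sum_{e\notin J}|g_e|^q\le h^{q-p}T^p=mh^q,\qquad\forall\,q\ge p. \tag{2.8}
$$
The case $q=1$ gives $\|\nabla W\|_1\le3mh$.

Let $I_e$ be the interval between the values of $W$ at the endpoints of $e$. Put $f_1:=\sum_{e\in J}\mathbf 1_{I_e}$ and $f_2:=\sum_{e\notin J}\mathbf 1_{I_e}$. The sets $\{W>\tau\}$ for $\tau>0$ and $\{W<\tau\}$ for $\tau<0$ have at most $N^2/2$ pixels, and their perimeter is $f_1(\tau)+f_2(\tau)$ for almost every $\tau$. Integrating Lemma 2.2(ii) yields
$$
\sqrt{2\|W\|_1}\le\|f_1\|_{L^2}+\|\min\{f_2,N\}\|_{L^2}.
$$
By Minkowski's inequality, $\|f_1\|_{L^2}\le2m\sqrt h$. If $p\le\frac12$, the same inequality and (2.8) give $\|f_2\|_{L^2}\le\sum_{e\notin J}|g_e|^{1/2}\le m\sqrt h$. If $p>\frac12$, then
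$$
\int\min\{f_2,N\}^2\le N^\nu\|f_2\|_{L^{1/p}}^{1/p}\le N^\nu\Big(\sum_{e\notin J}|g_e|^p\Big)^{1/p}\le N^\nu T.
$$
This proves (2.7). $\square$

**Proposition 2.12.** *Let $k\ge4$ and $|S|\le k/2$. Every image $D$ can be written as $U+W$ with $U\in\Sigma_k$ and $\|W\|_{(k)}\lesssim\Lambda(k)\|(\nabla D)_{S^c}\|_p$. Moreover, if $\delta_k^\star(\mathcal M)\le\delta<1$, then, with $C$ depending only on $p$,*
$$
\sqrt{1-\delta}\,\|D\|_\star\le\|\mathcal M(D)\|_2+C\Lambda(k)\|(\nabla D)_{S^c}\|_p. \tag{2.9}
$$

*Proof.* Apply Proposition 2.11 with $m:=k/2$ and $T:=\|(\nabla D)_{S^c}\|_p$. Then $h=2^{1/p}k^{-1/p}T$ and $\|W\|_1\lesssim k^2h\max\{1,N/k\}^\nu$. Proposition 2.10 now gives the first assertion. The second follows from
$$
\sqrt{1-\delta}\,\|U\|_\star\le\|\mathcal M(D)\|_2+\|\mathcal M(W)\|_2\le\|\mathcal M(D)\|_2+\sqrt2\,\|W\|_{(k)}
$$
and $\|D\|_\star\le\|U\|_\star+\|W\|_{(k)}$. $\square$

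*Proof of Theorem 2.3.* Let $D:=\widehat X-X$, and let $g,S,\sigma$ be as in Lemma 2.1. Hölder's inequality gives $\|g_S\|_p\le\lambda s^{1/p-1/2}\|D\|_\star$. Hence, by that lemma, $\|g_{S^c}\|_p\lesssim s^{1/p-1/2}\|D\|_\star+\sigma$. Since $k\ge2s$ and $\|\mathcal M(D)\|_2\le2\epsilon$, (2.9) yields
$$
\|D\|_\star\le\frac{2\epsilon}{\sqrt{1-\delta}}+\frac{C\,\Gamma(k)}{\sqrt{1-\delta}}\Big(\|D\|_\star+\frac\sigma{s^{1/p-1/2}}\Big).
$$
By (2.3), the factor before the parentheses is at most $C/\sqrt{C_0}$. Choosing $C_0\ge\max\{2,4C^2\}$ gives (2.5). $\square$

*Proof of Corollary 2.4.* Let $n:=\lceil2C_0\rceil$ and $Z\in\Sigma_{ns}$. Apply Proposition 2.12 with the exponent $\frac12$, the order $s$, and $S=\emptyset$. This gives $Z=U+W$ with $U\in\Sigma_s$ and
$$
\|W\|_{(s)}\lesssim s^{-3/2}\|\nabla Z\|_{1/2}\le n^{3/2}\|Z\|_{\mathrm G}.
$$
Thus $\|Z\|_{(s)}\le\|Z\|_{\mathrm G}+2\|W\|_{(s)}\lesssim n^{3/2}\|Z\|_{\mathrm G}$. Expanding $Z$ into elements of $\Sigma_s$ and using (2.2), we get
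$$
\big|\|\mathcal M(Z)\|_2^2-\|Z\|_{\mathrm G}^2\big|\le\delta_{2s}^{\mathrm G}(\mathcal M)\|Z\|_{(s)}^2.
$$
Hence $\delta_{ns}^{\mathrm G}(\mathcal M)\lesssim n^3\delta_0$. For small $\delta_0$, Theorem 2.3 applies with $k=ns$ and $\delta=\frac12$. $\square$

We turn to the examples. As in [3, 5, 10, 15], we prescribe a null vector by a low-rank modification of an isometry. Here the modification is oblique, because the null vector may be very close to $\Sigma_s$ in $\|\cdot\|_\star$.

*Proof of Theorem 2.5.* Let $X,Y_0$ be images, and let $\varphi$ be a linear functional with $|\varphi(Z)|\le\|Z\|_\star$ on $\Sigma_k$. Suppose that
$$
\eta:=\frac{\|X\|_\star+\|Y_0\|_\star}{|\varphi(X)|+|\varphi(Y_0)|}\le1.
$$
Choose $Y\in\{Y_0,-Y_0\}$ with $|\varphi(X-Y)|=|\varphi(X)|+|\varphi(Y_0)|$, and define
$$
\mathcal M(Z):=L_\star\Big(Z-\frac{\varphi(Z)}{\varphi(X-Y)}(X-Y)\Big). \tag{2.10}
$$
Then $\mathcal M(X)=\mathcal M(Y)$. On $\Sigma_k$, we have $\big|\|\mathcal M(Z)\|_2-\|Z\|_\star\big|\le\eta\|Z\|_\star$, so $\delta_k^\star(\mathcal M)\le3\eta$.

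We take for $X$ the indicator $X_0$ of $\lfloor s/4\rfloor$ pairwise nonadjacent pixels. It has between $s/4$ and $s$ jumps, all of size $1$, and $\|X_0\|_\star\le\sqrt s$. It therefore suffices to find $Y_0$ and $\varphi$ with $\|\nabla Y_0\|_p^p\le s/8$ and $\eta\lesssim\sqrt{k/k_\star}$. The following three cases are exhaustive.

*Case 1: $\star=\mathrm G$ and $k_\star=s$.* Take $Y_0:=0$ and $\varphi(Z):=\langle\nabla X_0,\nabla Z\rangle/\sqrt k$. Then $\eta=\sqrt k/\|\nabla X_0\|_2\le2\sqrt{k/s}$.

*Case 2: $p>\frac12$ and $k_\star<N$.* Let $H$ and $H'$ be the indicators of the last and the first $\lfloor N/2\rfloor$ rows, respectively. Put
$$
\varphi(Z):=\omega(k)k^{-2}\langle H-H',Z\rangle.
$$
This functional vanishes on constants, so it is admissible by Lemma 2.2(iii). For $Y_0:=hH$ with any $h>0$, we have $\|\nabla Y_0\|_p^p=Nh^p$ and $\|Y_0\|_\star\le h\omega(N)$. Hence
$$
\varphi(Y_0)\gtrsim h\,\omega(k)\frac{N^2}{k^2},\qquad\frac{\|Y_0\|_\star}{\varphi(Y_0)}\lesssim\frac kN. \tag{2.11}
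$$
Take $h:=(s/(8N))^{1/p}$. Then $\varphi(Y_0)\gtrsim\sqrt s\,\Gamma(k)$, and (2.3) gives $\eta\lesssim\Gamma(k)^{-1}+k/N\lesssim\sqrt{k/k_\star}$.

*Case 3: $\star=\mathrm I$, and $p\le\frac12$ or $k_\star\ge N$.* The identity $\Gamma(k_\star)=1$ now reads
$$
(s/k_\star)^{1/p}\min\{k_\star,N\}=\sqrt s. \tag{2.12}
$$
Let $\ell$ be the largest power of $2$ not exceeding $\min\{k_\star,N\}$, and $n$ the largest power of $2$ not exceeding $\min\{k_\star,\ell^2/2\}$. Since $4\le k_\star\le N^2$, we have $2\le\ell\le n$ and $k_\star/16\le n\le k_\star$. Moreover, $b:=\ell^2/(2n)$ is an integer and $2b$ divides $\ell$.

Let $w$ consist of vertical stripes of width $b$ with alternating values $\pm1$ on $\{1,\dots,\ell\}^2$, and let it vanish elsewhere. It has at most $2n+\ell\le3n$ jumps, each of size at most $2$. Thus $Y_0:=hw$ with $h:=\frac12(s/(24n))^{1/p}$ satisfies $\|\nabla Y_0\|_p^p\le s/8$. By (2.12), $\|Y_0\|_2=h\ell\gtrsim\sqrt s$.

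The square is a disjoint union of $n$ horizontal segments of length $2b$, on each of which $w$ sums to zero. An image $Z\in\Sigma_k$ is nonconstant on at most $k$ of them, so
$$
|\langle w,Z\rangle|\le\sqrt{2bk}\,\|Z\|_2=\ell\sqrt{k/n}\,\|Z\|_2.
$$
Take $\varphi(Z):=\ell^{-1}\sqrt{n/k}\,\langle w,Z\rangle$. Then $\varphi(Y_0)=\sqrt{n/k}\,\|Y_0\|_2$, and $\eta\lesssim\sqrt{k/k_\star}$. $\square$

*Proof of Theorem 2.6.* For large $N$, both $k$ and $k_\star$ are less than $N$, so $\Gamma(k)$ tends to $t^{-3/2}$ if $\star=\mathrm G$ and to $t^{-1}$ if $\star=\mathrm I$. Also $s\le k_\star=o(N)$ and $k_\star/s\ge(N/s)^{2\nu/3}$, so $k/s\to\infty$. Put $\kappa_0:=16k^{-3/2}$ if $\star=\mathrm G$ and $\kappa_0:=4/k$ if $\star=\mathrm I$, and let $T:=\lambda s^{1/p-1/2}$. Then
$$
\tfrac12\kappa_0N^\nu T\to\gamma. \tag{2.13}
$$
All $o(1)$ terms below are uniform in the operators and images involved.

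*Step 1: recovery below the threshold.* Suppose that some $X\in\Sigma_s$ is not recovered, and let $\delta:=\delta_k^\star(\mathcal M)<\infty$. By Lemma 2.1, Hölder's inequality and rescaling, there are $D$ and $S$ with
$$
\mathcal M(D)=0,\qquad\|D\|_\star=1,\qquad|S|=s,\qquad\|(\nabla D)_{S^c}\|_p\le T.
$$
Apply Proposition 2.11 with $m:=\max\{s,\lceil k(k/N)^{p\nu/2}\rceil\}=o(k)$ to get $D=U+W$. We have
$$
\omega(k)h=\lambda\Gamma(k)(k/m)^{1/p}(k/N)^\nu\to0,
$$
and hence $\kappa_0m^2h\to0$. By (2.7) and (2.13), $\kappa_0\|W\|_1\le\gamma+o(1)$.

It follows that $\|W\|_\star\to0$. Indeed, $\|\nabla W\|_2^2\le3mh^2$ covers $\star=\mathrm G$, and $\|W\|_2^2\le h\|W\|_1=O(kh)$ covers $\star=\mathrm I$. Consequently, $\|U\|_\star\to1$, $\langle U,D\rangle_\star\to1$, and $\langle U,W\rangle_\star\to0$.

Since $\kappa(k-2m)\sim\kappa_0$, Proposition 2.10 gives $\|W\|_{(k-2m)}\le\gamma+o(1)$. Thus $W$ is a convex combination $\sum_j\theta_jZ_j$ with $Z_j\in\Sigma_{k-2m}$ and $\|Z_j\|_\star\le\gamma+o(1)$. We conclude by averaging, as in [3, 13]. Applying (2.2) to $U$ and $U+Z_j$, we obtain
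$$
0=\langle\mathcal M(U),\mathcal M(D)\rangle\ge\langle U,D\rangle_\star-\delta\|U\|_\star\Big(\sum_j\theta_j\|U+Z_j\|_\star^2\Big)^{1/2}.
$$
The last sum equals $\|U\|_\star^2+2\langle U,W\rangle_\star+\sum_j\theta_j\|Z_j\|_\star^2\le1+\gamma^2+o(1)$. Therefore $\delta\ge(1+\gamma^2)^{-1/2}-o(1)$.

*Step 2: the extremal images.* If $\star=\mathrm G$, let $X$ be the indicator of the first $s-1$ pixels of the first row, which has exactly $s$ jumps. If $\star=\mathrm I$, let $X$ be a $\pm1$ checkerboard on $\{1,\dots,\ell\}^2$, with $\ell:=\lfloor\sqrt{s/2}\rfloor$, and zero elsewhere. It has $2\ell(\ell-1)$ jumps of size $2$ and $2\ell$ jumps of size $1$.

Rescale $X$ so that $\|X\|_\star=1$. In both cases, $X\in\Sigma_s$, $\|\nabla X\|_p\sim T$, and $X$ is supported in $B:=\{1,\dots,k\}^2$.

With $H,H'$ as in Case 2 above, put $Y:=(1-\frac1N)N^{-1/p}\|\nabla X\|_pH$. Then $\|\nabla Y\|_p<\|\nabla X\|_p$ and, for large $N$, $\langle X,Y\rangle_\star=0$. By (2.3), $\|Y\|_\star\lesssim\Gamma(N)\to0$.

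Let $w$ equal $H-H'$ on $\{3k+1,\dots,N-3k\}^2$ and vanish elsewhere. Its entries sum to zero. Define
$$
\psi(Z):=\langle X,Z\rangle_\star,\qquad\varphi(Z):=\frac{\kappa_0\langle w,Z\rangle}{\sqrt{1+k^2/N^2}},\qquad\gamma_N:=\varphi(Y).
$$
Then $\psi(X)=1$ and $\psi(Y)=\varphi(X)=0$. Since $\langle w,H\rangle\sim N^2/2$, (2.13) gives $\gamma_N\to\gamma$.

*Step 3: a joint estimate.* We claim that, for large $N$,
$$
\psi(Z)^2+\varphi(Z)^2\le\|Z\|_\star^2,\qquad\forall\,Z\in\Sigma_k. \tag{2.14}
$$
Take $c$ from Lemma 2.2(i). Let $A$ be the union of those connected components of the support of $Z-c$ that meet the support of $w$, and let $Z':=(Z-c)\mathbf 1_A$. Then $|\langle w,Z\rangle|=|\langle w,Z'\rangle|\le\|Z'\|_1$.

Each component meets at most $k$ rows and columns, so $A\subset\{2k+1,\dots,N-2k\}^2$. The gradient $\nabla Z'$ agrees with $\nabla Z$ on the edges meeting $A$ and vanishes on the others. Hence every set $\{|Z'|>\tau\}$, $\tau\ge0$, has $\operatorname{Per}^\circ=\operatorname{Per}\le k$.

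If $\star=\mathrm G$, Lemma 2.2(ii) gives $\|Z'\|_1\le\frac k{16}\|\nabla Z'\|_1\le\kappa_0^{-1}\|\nabla Z'\|_2$. No jump of $X$ meets $A$, so $\psi(Z)^2+\|\nabla Z'\|_2^2\le\|\nabla Z\|_2^2$, and (2.14) follows.

If $\star=\mathrm I$, the same lemma gives $|A|\le k^2/16$, so $\|Z'\|_1\le\kappa_0^{-1}\|Z'\|_2$. The set $A':=\{Z=c\}\setminus B$ has at least $N^2/2$ pixels. Thus
$$
\|Z'\|_2\le\|Z\mathbf 1_A\|_2+\sqrt{|A|/|A'|}\,\|Z\mathbf 1_{A'}\|_2\le\sqrt{1+k^2/N^2}\,\|Z\mathbf 1_{A\cup A'}\|_2.
$$
Since $|\psi(Z)|\le\|Z\mathbf 1_B\|_2$ and $B$ is disjoint from $A\cup A'$, (2.14) follows again.

*Step 4: the extremal operator.* Define
$$
\mathcal M(Z):=\left(\frac{\gamma_N\psi(Z)+\varphi(Z)}{\sqrt{1+\gamma_N^2}},\ \ L_\star\Big(Z-\psi(Z)X-\frac{\varphi(Z)}{\gamma_N}Y\Big)\right).
$$
Then $\mathcal M(X)=\mathcal M(Y)$, so (2.1) holds. Let $Z\in\Sigma_k$. From (2.14), $\|Y\|_\star\to0$, and $\|Z-\psi(Z)X\|_\star^2=\|Z\|_\star^2-\psi(Z)^2$, we infer
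$$
\|\mathcal M(Z)\|_2^2-\|Z\|_\star^2=\frac{-\psi(Z)^2+2\gamma_N\psi(Z)\varphi(Z)+\varphi(Z)^2}{1+\gamma_N^2}+o(1)\|Z\|_\star^2.
$$
The quadratic form in $(\psi,\varphi)$ has eigenvalues $\pm(1+\gamma_N^2)^{-1/2}$. By (2.14), $\delta_k^\star(\mathcal M)\le(1+\gamma^2)^{-1/2}+o(1)$, which matches Step 1. $\square$

*Proof of Theorem 2.7.* We use the following standard fact [6, Theorem 9.26]. For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+\tau$ of $\sqrt{n_1}$, with probability at least $1-2e^{-\tau^2/2}$.

Let $K:=\lceil C\delta^{-2}k\log N\rceil$ with a large absolute constant $C$, $n:=9K$, and $b:=\lfloor N/(2n)\rfloor$. Divide the first $2nb$ rows of the grid into consecutive bands of $b$ rows. For $j\le n$, let $w_j$ be $1$ on band $2j-1$, $-1$ on band $2j$, and $0$ elsewhere. Put $q:=\|w_j\|_2^2=2bN\sim N^2/n$ and $\theta:=\sqrt\delta/(2k^2)$. Define
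$$
\mathcal M_0(Z):=\big(L_\star Z,\ \theta\langle w_1,Z\rangle,\dots,\theta\langle w_n,Z\rangle\big),\qquad\mathcal M_N:=G\mathcal M_0,
$$
where $G=[G_1,G_2]$ has $K$ rows and independent $\mathcal N(0,1/K)$ entries, and $G_2$ consists of its last $n$ columns.

The $w_j$ have disjoint supports and zero sums. By Lemma 2.2(iii),
$$
\|Z\|_\star^2\le\|\mathcal M_0(Z)\|_2^2\le(1+\delta/4)\|Z\|_\star^2,\qquad\forall\,Z\in\Sigma_k.
$$
The set $\mathcal M_0(\Sigma_k)$ is a union of at most $(2N^2)^k$ subspaces of dimension at most $k+1$. By the standard fact with $\tau=\delta\sqrt K/20$ and a union bound, with probability tending to $1$, $G$ preserves squared norms on this set up to factors $1\pm\delta/4$. This proves (i).

Now take $\tau=\sqrt K$. With probability tending to $1$, all $K$ singular values of $G_2$ are at least $1$, and $G_1$ has norm at most $5$ on the span of the $L_\star w_j$. For $z\in\mathbb R^n$ and $Y_z:=\sum_jz_jw_j$, we then have
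$$
\mathcal M_N(Y_z)=\theta qG_2z+G_1L_\star Y_z,\qquad\|G_1L_\star Y_z\|_2\le15\sqrt q\,\|z\|_2.
$$
Since $q\to\infty$, for large $N$ all $K$ singular values of $z\mapsto\mathcal M_N(Y_z)$ are at least $\theta q/2$. Hence every $y\in\mathbb R^K$ equals $\mathcal M_N(Y_z)$ for some $z$ with $\|z\|_2\le2\|y\|_2/(\theta q)$.

Let $X\in\Sigma_s$ and $\alpha:=\|\nabla X\|_\infty\in(0,1]$. Lemma 2.2(iii) for the gradient norm gives a constant $c$ with $\|X-c\|_1\le s^2\alpha$. Thus $\|X-c\|_\star\le s^2\alpha$ for either $\star$. By (i), $y:=\mathcal M_N(X-c)$ has norm at most $2s^2\alpha$.

With $z$ as above, $Y:=c+Y_z$ satisfies $\mathcal M_N(Y)=\mathcal M_N(X)$. It has at most $2nN$ jumps, each of size at most $2\|z\|_2$. Therefore
$$
P(Y)\le\Big(1+\frac1a\Big)2nN\Big(\frac{8s^2\alpha}{\theta q}\Big)^p=O\big(N^{1-2p}(\log N)^{1+p}\big)\alpha^p.
$$
Since $p>\frac12$, this is less than $\alpha^p\le P(X)$ for large $N$, uniformly in $X$. This proves (ii). $\square$

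**Remark 2.13.** On the event used above, some $z\ne0$ satisfies $\|\mathcal M_N(Y_z)\|_2/\|\nabla Y_z\|_1\ge\theta q/(8nN)$, which tends to infinity. Hence, for $\star=\mathrm G$, any factorization $\mathcal M_N=\mathcal A\nabla$ forces some column of $\mathcal A$ to have a large norm, and $\mathcal A$ has no RIP of any order. Thus Corollary 2.4 covers operators to which [10, Theorem 2.6] does not apply. It does not contain that theorem, because $\delta_0$ is small.

*Proof of Theorem 2.8.* The hypotheses force $s<N$ and $k\le k_{\mathrm G}<N$. Hence $R=(as)^{1/p}\Lambda(k)=a^{1/p}\sqrt s\,\Gamma(k)$. For every image $Z$,
$$
\sum_e\min\{1,|(\nabla Z)_e|^p/a\}\le\frac{2P(Z)}{a+1}. \tag{2.15}
$$

(i) We have $P(\widehat X)\le P(X)\le(a+1)s$. Let $S$ consist of the jumps of $X$ and the edges with $|(\nabla\widehat X)_e|^p\ge a$. By (2.15), $|S|\le3s\le k/2$ and $\|(\nabla\widehat X-\nabla X)_{S^c}\|_p^p\le2as$. Now apply (2.9).

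(ii) Take $X_0$, $H$ and $\varphi$ from Case 2 of the proof of Theorem 2.5, and put
$$
Y_0:=\Big(\frac{as}{16N}\Big)^{1/p}H,\qquad\alpha:=\frac{\delta\,\varphi(Y_0)}{6\sqrt s},\qquad X:=\alpha X_0.
$$
By (2.11), $\varphi(Y_0)\gtrsim R$. If $c_1$ is small, (2.3) gives $\alpha\ge2a^{1/p}$, and (2.11) gives $\eta\le\delta/6+Ck/N\le\delta/3$. Thus the operator (2.10) satisfies $\delta_k^{\mathrm G}(\mathcal M)\le\delta$ and $\mathcal M(X)=\mathcal M(Y)$ for a suitable $Y=\pm Y_0$. Moreover,
$$
P(Y)\le\frac{(a+1)s}{16}<\frac{(a+1)s}8\le P(X).
$$
If $P(\widehat X)\le P(Y)$, then, by (2.15), $\widehat X$ has at most $s/8$ jumps of size at least $a^{1/p}$. But $X$ has at least $s/4$ jumps of size $\alpha$. Hence $\|\nabla\widehat X-\nabla X\|_2\ge\frac\alpha2\sqrt{s/8}\gtrsim\delta R$. $\square$

## 3 Conclusions

When the RIP is assumed only on gradient-sparse images, the anisotropic PSV$_{a,p}$ minimization has an exact recovery guarantee independent of the resolution if and only if $p\le\frac12$. For a fixed RIP constant and $4\le s\le N^2$, the required order is $k_\star$ up to constant factors, in both the gradient and the image norms. For $p>\frac12$, the limiting threshold is known exactly in the regime of Theorem 2.6. The scaling factor $a$ changes neither the order nor this threshold. In the setting of Theorem 2.8 with $s$, $k$ and $\delta$ fixed, it keeps the worst-case gradient error bounded exactly when $a=O(N^{1-2p})$.

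We have not determined the best constant $\delta_0$ in Corollary 2.4. Our guarantees concern feasible points whose penalty does not exceed that of the true image, and we make no claim about algorithms for finding them.

## References

[1] B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, Combinatorica 11 (1991), 299–314.

[2] J.-F. Cai and W. Xu, Guarantees of total variation minimization for signal recovery, Inf. Inference 4 (2015), 328–353.

[3] T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122–132.

[4] R. Chartrand, Exact reconstruction of sparse signals via nonconvex minimization, IEEE Signal Process. Lett. 14 (2007), 707–710.

[5] M. E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009), 2203–2214.

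[6] S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, New York, 2013.

[7] R. Giryes, S. Nam, M. Elad, R. Gribonval and M. E. Davies, Greedy-like algorithms for the cosparse analysis model, Linear Algebra Appl. 441 (2014), 22–60.

[8] R. Gribonval and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22 (2007), 335–355.

[9] L. Huo, W. Chen, H. Ge and M. K. Ng, Stable image reconstruction using transformed total variation minimization, SIAM J. Imaging Sci. 15 (2022), 1104–1139.

[10] Z. Li, W. Chen, H. Ge, L. Huo and D. Yang, Stable image reconstruction via two-parameter power-scale variation minimization, arXiv:2606.23083 (2026).

[11] D. Needell and R. Ward, Stable image reconstruction using total variation minimization, SIAM J. Imaging Sci. 6 (2013), 1035–1058.

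[12] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, Phys. D 60 (1992), 259–268.

[13] Y. Traonmilin and R. Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all, Appl. Comput. Harmon. Anal. 45 (2018), 170–205.

[14] S. Xu and Z. Fan, Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements, arXiv:1905.06097 (2019).

[15] R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019), 566–584.
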